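# Normalizing k-DPPs with Only Sums and Products: Formula Size and Parallel Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalizing constant of a k-DPP is the elementary symmetric polynomial $e_k$ of the $N$ eigenvalues of its kernel. Kulesza and Taskar compute it with Newton's identities, which rely on cancellation. We ask what exact normalization costs when subtraction and division are both forbidden. For every fixed $k\ge2$, we show that the smallest such formula has size $\Theta(N(\log N)^{k-1}/(\log\log N)^{k-2})$, whereas Newton's identities give size $O(N)$. The best earlier lower bound we know of is $\Omega(N\log N)$. The overhead grows to $2^{\Theta(\sqrt{\log N})}$ at $k=\sqrt{\log N}$, but a new recursion shows that it grows slowly afterwards: size $Nk^{O(\sqrt{\log N}+\log k)}$ always suffices. Combined with a known lower bound, this shows for $2\le k\le N/2$ that polynomial size is possible exactly when $\log k=O(\sqrt{\log N})$, and that the optimal parallel time in this model is $\Theta(\log N+\log^2k)$.

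## 1. Introduction

A determinantal point process (DPP) whose kernel has eigenvalues $\lambda_1,\dots,\lambda_N\ge0$ is normalized by $\prod_n(1+\lambda_n)$. This expression mentions each eigenvalue once, takes logarithmic parallel time, and never subtracts. Conditioning on sets of size $k$ gives the k-DPP of Kulesza & Taskar (2011), whose normalizer is $e_k(\lambda_1,\dots,\lambda_N)$. They evaluate it through Newton's identities. For fixed $k$, the resulting expression still mentions each eigenvalue only a constant number of times.

However, Newton's identities have alternating signs, and their terms can be arbitrarily larger than the answer. The usual alternative is a recursion that adds one eigenvalue at a time (Kulesza & Taskar, 2012). It uses only sums and products, but it is sequential, and for fixed $k$ it unrolls to an expression with on the order of $N^k$ terms. It is natural to ask whether a normalizer can be as compact and parallel as Newton's identities while avoiding their cancellations.

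We show that for small $k$ it cannot be as compact, and for fixed $k$ we determine the loss up to a constant factor. The proof has to use the exact coefficients of $e_k$, since approximate normalizers evade the bound. We also show that for large $k$ the loss is far smaller than the standard construction suggests. At $k=\log^2N$, for example, the size drops from $N^{O(\log\log N)}$ to $N^{1+o(1)}$.

Section 2 describes the model and states the results. We give the construction in Section 3 and prove the lower bound in Section 4.

## 2. Formulas for the normalizer

For a positive semidefinite $N\times N$ kernel $L$ of rank at least $k$, the k-DPP gives a set $Y$ of size $k$ probability proportional to $\det(L_Y)$. Its normalizer is

$$\sum_{|Y|=k}\det(L_Y)=e_k(\lambda_1,\dots,\lambda_N)=\sum_{|J|=k}\ \prod_{n\in J}\lambda_n .\tag{1}$$

With $p_j=\sum_n\lambda_n^j$, Newton's identities read

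$$k\,e_k=\sum_{j=1}^k(-1)^{j-1}e_{k-j}\,p_j .\tag{2}$$

Like Kulesza & Taskar (2011), we take the eigenvalues as given, and we treat them as variables. Logarithms are base 2, and we write $\nu=\log N$.

**Definition 1.** *A **formula** is a binary tree with variables or real constants at the leaves and $+$ or $\times$ at the internal nodes. Its **size** is the number of leaves labeled by variables. It is **monotone** if all constants are nonnegative, and **homogeneous multilinear** if every node computes a homogeneous multilinear polynomial.*

A monotone formula for $e_k$ is homogeneous multilinear once subformulas equal to zero are removed, because no monomial can cancel. We prove upper bounds for monotone formulas and lower bounds for the larger class. The **overhead** $\omega$ of either class is the minimum size of a formula for $e_k$ in that class, divided by $N$.

A **circuit** is like a formula, but may reuse intermediate values. Its depth measures parallel time.

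### 2.1. Size and depth

Splitting the variables in half recursively gives monotone overhead at most $\binom{\lceil\nu\rceil+k-1}{k-1}$ and depth $O(\log N\log k)$. For $k=2$ the overhead is $\Omega(\nu)$ (Hansel, 1964), and this bound carries over to every fixed $k\ge2$.

The closest earlier work is that of Hrubeš & Yehudayoff (2011), which follows the monotone lower bounds of Shamir & Snir (1980). They prove that for $N\ge2k$, every homogeneous multilinear formula for $e_k$ has size

$$N\,k^{\Omega(\log k)} .\tag{3}$$

They also use Newton's identities to obtain homogeneous formulas of size $Nk^{O(\log k)}$. These are neither monotone nor multilinear, and their monotone upper bound is the halving bound above. Unrestricted formulas of size $O(N^2)$ exist for all $k$, which is optimal at $k=N/10$ (Chatterjee et al., 2022). See Bläser et al. (2026) for a recent account.

**Theorem 1.** *Let $N$ be sufficiently large and $2\le k\le N/2$. The following hold both for monotone formulas and for homogeneous multilinear formulas.*

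*(a) For fixed $k$, with constants depending on $k$,*
$$\omega=\Theta\!\left(\frac{\nu^{k-1}}{(\log\nu)^{k-2}}\right).$$

*(b) For $k\le\sqrt\nu$, with absolute constants,*
$$\log\omega=\Theta\!\left(k\log\frac{2\sqrt\nu}{k}\right).$$

*(c) For $k\ge\sqrt\nu$, with absolute constants,*
$$\Omega\!\left(\sqrt\nu+\log^2k\right)\le\log\omega\le O\!\left(\sqrt\nu\,\log\frac{2k}{\sqrt\nu}+\log^2k\right).$$

The term $\log^2k$ in the last lower bound is Equation (3). Everything else is proved below. It follows that the minimum size is polynomial exactly when $\log k=O(\sqrt\nu)$, and is $N^{1+o(1)}$ exactly when $\log k=o(\sqrt\nu)$. Moreover, the exponent in Equation (3) is tight up to a constant for $k\ge2^{\sqrt\nu}$.

*Table 1.* Monotone overhead $\omega$, compared with the best earlier bounds we know of.

| $k$ | Earlier lower | Earlier upper | Theorem 1 |
|---|---|---|---|
| fixed | $\Omega(\nu)$ | $O(\nu^{k-1})$ | $\Theta(\nu^{k-1}/(\log\nu)^{k-2})$ |
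| $\sqrt\nu$ | $2^{\Omega(\log^2\nu)}$ | $2^{O(\sqrt\nu\log\nu)}$ | $2^{\Theta(\sqrt\nu)}$ |
| $\nu^2$ | $2^{\Omega(\log^2\nu)}$ | $2^{O(\nu\log\nu)}$ | $2^{\Omega(\sqrt\nu)}$ to $2^{O(\sqrt\nu\log\nu)}$ |
| $2^{\sqrt\nu}$ | $2^{\Omega(\nu)}$ | $2^{O(\nu^{3/2})}$ | $2^{\Theta(\nu)}$ |

**Theorem 2.** *For $2\le k\le N/2$, there is a monotone circuit for $e_k$ with $N^{O(1)}$ gates of fan-in two and depth*

$$\log N+O\big((\sqrt{\log N}+\log k)\log k\big).\tag{4}$$

*The minimum depth of a monotone fan-in-two circuit for $e_k$ is $\Theta(\log N+\log^2k)$.*

### 2.2. Exact vs. approximate

Many monotone lower bounds depend only on which monomials occur. No such argument can prove Theorem 1(a) for $k\ge3$.

To see this, color the variables at random with $k$ colors and multiply the $k$ color sums. Each monomial of $e_k$ appears with probability $k!/k^k\ge e^{-k}$, and no other monomial appears. By a Chernoff bound and a union bound, some rescaled sum of $O(ke^k\nu/\epsilon^2)$ such products has all of its coefficients in $[1-\epsilon,1+\epsilon]$. For fixed $k$ and $\epsilon$, approximate normalization therefore has overhead $O(\nu)$. This construction is balanced hashing, for which Alon & Gutner (2009) found a related gap between approximate and exact counting.

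## 3. Splitting at the median

For a set $X$ of indices, let $e_j(X)$ be the elementary symmetric polynomial in the corresponding variables, with $e_0=1$. Divide $X$ into consecutive blocks $X_1,\dots,X_B$, some possibly empty. Write $X_{<b}$ and $X_{>b}$ for the unions of the blocks before and after $X_b$.

For any $j$-subset of $X$ with $j\ge1$, exactly one block has at most $j/2$ of the subset's elements before it and fewer than $j/2$ after it. Grouping monomials by this block gives

$$e_j(X)=\sum_{b=1}^B\sum_{v=1}^j e_v(X_b)\Bigg(\sum_{\substack{u+w=j-v\\0\le u\le j/2,\ 0\le w<j/2}}e_u(X_{<b})\,e_w(X_{>b})\Bigg).\tag{5}$$

Every subproblem either has about $B$ times fewer variables or has at most half the degree. Degree halving is a familiar tool in depth reduction (Hyafil, 1979). The useful feature of Equation (5) is that a variable is copied across the $B$ choices of $b$ only in subproblems whose degree has been halved. We can therefore afford a large $B$.

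> **Algorithm 1** Computing $e_j(X)$
>
> **Input:** interval $X$, degree $j$, branching factor $B$
> **if** $j\le1$ or $|X|\le1$ **then** return $e_j(X)$ directly
> Divide $X$ into $B$ intervals of size at most $\lceil|X|/B\rceil$
> Recursively compute, in parallel, the factors in Equation (5)
> **Output:** the right side of Equation (5)

### 3.1. Size

Let $R(j,n)$ be the least $\ell$ such that, on any set of at most $n$ variables, $e_j$ has a monotone formula reading each variable at most $\ell$ times. Then $\omega\le R(k,N)$. Also $R(1,n)=1$, and $R(j,1)=0$ for $j\ge2$. Counting occurrences of one variable in Equation (5), for any $B\ge2$,

$$R(j,n)\le\sum_{v=1}^jR(v,\lceil n/B\rceil)+Bj\sum_{u=1}^{\lfloor j/2\rfloor}R(u,n).\tag{6}$$

Given $B$, put $h=\lceil\nu/\log B\rceil$ and $n_i=\min(N,B^i)$. Then $n_0=1$, $n_h=N$, and $\lceil n_i/B\rceil\le n_{i-1}$. We now prove the three upper bounds of Theorem 1.

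**Fixed $k$.** The identity $e_2(X_1\cup X_2)=e_2(X_1)+e_2(X_2)+e_1(X_1)e_1(X_2)$ gives $R(2,N)\le\lceil\nu\rceil$. For $k\ge3$ take $B=\lceil\sqrt\nu\rceil$, so that $h=\Theta(\nu/\log\nu)$ and $B=O(h)$. Telescoping the term $v=k$ in Equation (6),

$$R(k,N)\le h\Big(\sum_{v=1}^{k-1}R(v,N)+Bk\sum_{u=1}^{\lfloor k/2\rfloor}R(u,N)\Big).\tag{7}$$

We claim that $R(k,N)=O(\nu h^{k-2})$. By induction, the first sum is $O(\nu h^{k-3})$. In the second part, $u=1$ contributes $O(B)$. Any $u\ge2$ satisfies $u\le k-2$ and contributes $O(B\nu h^{k-4})=O(\nu h^{k-3})$. This proves the claim and the upper bound in (a).

**Small $k$.** Let $M(k)=\max_{1\le j\le k}R(j,N)$ and $W=Bk^2M(\lfloor k/2\rfloor)$. For $j\le k$, the second part of Equation (6) is at most $W$. Since $1+\sum_{v=1}^j\binom{v+i-1}{v}=\binom{j+i}{j}$, induction on $i$ gives $R(j,n_i)\le W\binom{j+i}{j}$. Hence

$$M(k)\le Bk^2\binom{k+h}{k}M(\lfloor k/2\rfloor).\tag{8}$$

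Take $B=2^k$. Then $h\le\nu/k+1$, and the binomial coefficient is at most $(e(2+\nu/k^2))^k$. Iterating, with $B$ chosen anew at each halving,

$$\log M(k)\le O(1)\sum_{i\ge0}\frac{k}{2^i}\Big(\log\big(2+\tfrac{\nu}{k^2}\big)+2i+2\Big)=O\Big(k\log\big(2+\tfrac{\nu}{k^2}\big)\Big).\tag{9}$$

This holds for all $k\ge2$, and it gives the upper bound in (b).

**Large $k$.** Let $\beta=\lceil\sqrt\nu\rceil$. Equation (9) gives $M(\beta)=2^{O(\beta)}$, so we may assume $k>\beta$. Take $B=2^\beta$, so that $h\le\beta$. Starting from $R(k,n_h)$, expand Equation (6) until the degree is at most $\beta$ or the level $i$ reaches zero. Each remaining term is at most $M(\beta)$.

A branch of this expansion takes at most $h$ steps through the first sum and at most $q=\lceil\log(k/\beta)\rceil$ steps through the second. Its coefficient is therefore at most $(Bk)^q$. The branch is determined by which sum it takes at each step, together with a nonincreasing sequence of at most $h+q$ degrees in $\{1,\dots,k\}$. Thus

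$$R(k,N)\le2^{h+q}\binom{k+h+q}{h+q}(Bk)^qM(\beta).\tag{10}$$

The binomial coefficient is at most $(k+1)^q\binom{k+\beta}{\beta}$. Taking logarithms gives $O(\beta\log(2k/\beta)+\log^2k)$, the upper bound in (c).

### 3.2. Depth

Run Algorithm 1 with $B=2^\beta$, using balanced trees for all sums. One application of Equation (5) adds depth at most $\beta+c$, where $c=2\lceil\log k\rceil+2$. Each recursive call lowers the level $i$ or halves the degree, and a linear polynomial at level $i$ needs depth at most $i\beta$. The total depth is at most $(h+\log k)(\beta+c)$. Since $h\beta\le\nu+\beta$ and $h\le\beta$, this gives Equation (4).

A subproblem is specified by an interval, a degree and a level, and it uses $O(Bk^2+N)$ gates of its own. Sharing repeated subproblems leaves $N^{O(1)}$ gates.

Finally, Equation (4) is $O(\log N+\log^2k)$. A circuit of depth $d$ unfolds into a formula of size at most $2^d$, so Equation (3) gives the matching lower bound. This proves Theorem 2.

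## 4. Lower bounds

The remaining parts of Theorem 1 follow from a single inequality.

**Theorem 3.** *Suppose that a homogeneous multilinear formula computes $e_k$ on $n\ge k\ge2$ variables and reads each variable at most $\ell$ times. If $r\ge1$ is an integer with $(192\,kr^2\ell^2)^r\le\sqrt n$, then*

$$\ell\ \ge\ \frac3{16}\binom r{k-2}\log n .\tag{11}$$

We sort the product nodes into $r$ scales according to their size. For every choice of $k-2$ scales, we then find $\Omega(n\log n)$ leaves under products of degree two whose product ancestors have exactly those scales.

The last step combines the random deletion argument of Hansel (1964) with a rank bound in the spirit of Graham & Pollak (1971). Radhakrishnan & Ta-Shma (2000) similarly add up bounds from separated scales in their work on superconcentrators. The new ingredient here is a family of test vectors that prescribes the scales of all $k-2$ ancestors at once.

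### 4.1. Normal form

We begin with a standard simplification (cf. Raz, 2009). Whenever the polynomial at a node does not depend on some variable, replace that variable by zero below the node. This preserves the output, homogeneity and multilinearity.

When no more replacements are possible, the children of each product contain disjoint sets of variables. The nonzero children of each sum have the same degree. Absorbing constants into coefficients and merging consecutive sums, we obtain a tree with three kinds of nodes:

- A **form** is a linear combination of variable leaves.
- A **sum** is a linear combination of products of a common degree.
- A **product** has two children, each a form or a sum, containing disjoint sets of variables.

The root is a sum, and every form has a product as its parent. No variable is read more often than before.

A **parse** is obtained by starting at the root and keeping one child of each sum and both children of each product. It has $k-1$ products and $k$ forms, and its forms contain pairwise disjoint sets of variables. Expanding the formula gives $e_k=\sum_Pc_P\prod_{f\in P}f$, where $P$ ranges over parses, $f$ over the forms of $P$, and the $c_P$ are constants.

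Let $\eta_1,\dots,\eta_k\in\mathbb R^n$ have disjoint supports, and suppose that the entries of each sum to one. Substitute $\lambda=\sum_iz_i\eta_i$ and take the coefficient of $z_1\cdots z_k$. This gives

$$1=\sum_Pc_P\sum_{(f_1,\dots,f_k)}\ \prod_{i=1}^kf_i(\eta_i),\tag{12}$$

where the inner sum is over orderings of the forms of $P$. We say that $f_i$ **receives** $\eta_i$. In a nonzero term, each form contains a variable from the support of the vector it receives.

Write $|\pi|$ for the number of leaves below a product $\pi$. For $s\ge1$, let $\mathcal F(s)$ be the set of forms whose parent has size greater than $s$. There are at most $\ell n$ leaves, each with fewer than $k$ product ancestors. So at most $k\ell n/s$ products have size greater than $s$, and

$$|\mathcal F(s)|\le2k\ell n/s .\tag{13}$$

For a set $Z$ of variables, let $\Gamma_s(Z)$ consist of $Z$ and all variables that share a product of size at most $s$ with a member of $Z$. Considering the largest such product above each leaf labeled by a member of $Z$ shows that

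$$|\Gamma_s(Z)|\le\ell s|Z| .\tag{14}$$

### 4.2. Test vectors

Put $\rho=192\,kr^2\ell^2$ and $s_t=\sqrt n\,\rho^t$ for $0\le t\le r$. By assumption, $s_r\le n$. A product $\pi$ has **scale** $t\in\{1,\dots,r\}$ if $s_{t-1}<|\pi|\le s_t$. Let $\delta_a$ denote the standard basis vector of variable $a$.

For each scale, we build a vector that agrees with $\delta_a$ on all forms with a large parent, but whose support shares no small product with $a$. We use a standard sampling fact (cf. Clarkson, 1995).

**Lemma 1.** *Given at most $n$ vectors in $\mathbb R^d$ and an integer $m\ge0$, we can choose at most $m$ of them whose span contains all but at most $nd/(m+1)$ of them.*

*Proof.* Draw $m+1$ of the vectors independently and uniformly. At most $d$ of the draws lie outside the span of the other draws. By symmetry, the last draw does so with probability at most $d/(m+1)$. Fix the first $m$ draws so that the conditional probability is no larger. ∎

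**Lemma 2.** *There are sets of variables $A,Z_1,\dots,Z_r$, with $|A|\ge3n/4$, such that for each $t$:*

*(i) The set $\Gamma_{s_{t-1}}(Z_t)$ is disjoint from $A$ and from $Z_1,\dots,Z_{t-1}$.*

*(ii) For each $a\in A$ there is a vector $\xi_t^a$, supported on $Z_t$ and with entries summing to one, such that $f(\xi_t^a)=f(\delta_a)$ for all $f\in\mathcal F(s_t)$.*

*Proof.* Let $A_{r+1}$ be the set of all variables, and process $t=r,\dots,1$. Associate with each $a\in A_{t+1}$ the vector

$$\phi_t(a)=\big(1,\ (f(\delta_a))_{f\in\mathcal F(s_t)}\big).$$

By Equation (13) and $s_t\le n$, its dimension is at most $3k\ell n/s_t$.

Apply Lemma 1 with $m=\lfloor n/(8r\ell s_{t-1})\rfloor$ to choose $Z_t\subseteq A_{t+1}$. Obtain $A_t$ from $A_{t+1}$ by deleting $\Gamma_{s_{t-1}}(Z_t)$ and every $a$ for which $\phi_t(a)$ is outside the span of $\phi_t(Z_t)$. The first deletion removes at most $n/(8r)$ variables, by Equation (14). The second removes at most

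$$8r\ell s_{t-1}\cdot\frac{3k\ell n}{s_t}=\frac{24\,kr\ell^2n}{\rho}=\frac n{8r}.$$

Hence $A=A_1$ has at least $3n/4$ elements. Property (i) holds because $A,Z_1,\dots,Z_{t-1}$ all lie in $A_t$. For (ii), take the coefficients expressing $\phi_t(a)$ in terms of $\phi_t(Z_t)$. The first coordinate forces them to sum to one. ∎

### 4.3. Counting leaves

Fix a set $I\subseteq\{1,\dots,r\}$ of size $k-2$. A product of degree two has **type** $I$ if it has exactly $k-2$ proper product ancestors, one of each scale $t\in I$.

For distinct $a,y\in A$, apply Equation (12) to the $k$ vectors

$$\delta_a,\qquad\delta_y,\qquad\xi_t^a\quad(t\in I).\tag{15}$$

Their supports are disjoint by Lemma 2(i).

**Lemma 3.** *Consider a nonzero term of Equation (12) for these vectors, and let $\pi$ be the parent of the form receiving $\delta_y$. If $|\pi|\le s_0$, then the other child of $\pi$ is the form receiving $\delta_a$, and $\pi$ has type $I$.*

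*Proof.* Since $\pi$ contains $y\in A$ and has size at most $s_0$, it contains no variable of any $Z_t$. Only $\delta_a$ and $\delta_y$ can therefore be received below $\pi$. At least two vectors are received there, so the children of $\pi$ are the forms receiving these two.

For $t\in I$, let $f_t$ be the form receiving $\xi_t^a$, and let $\pi_t$ be its parent. Another form of the parse contains $a$, so $f_t(\delta_a)=0$. On the other hand, $f_t(\xi_t^a)\ne0$. By Lemma 2(ii), $f_t\notin\mathcal F(s_t)$, which means that

$$|\pi_t|\le s_t .\tag{16}$$

We show by induction on $t\in I$ that $\pi_t$ is a proper ancestor of $\pi$. Some vector is received at or below the child of $\pi_t$ other than $f_t$. There are three possibilities.

- The vector is $\xi_\tau^a$ with $\tau>t$. Then $\pi_t$ contains variables of both $Z_t$ and $Z_\tau$, while $|\pi_t|\le s_t\le s_{\tau-1}$. This contradicts Lemma 2(i).
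- The vector is $\delta_a$ or $\delta_y$. Then $\pi$ is at or below $\pi_t$. The two nodes differ because $f_t$ is not a child of $\pi$.
- The vector is $\xi_\tau^a$ with $\tau<t$. Then $\pi_\tau$ is at or below $\pi_t$, and it is a proper ancestor of $\pi$ by induction.

Thus $\pi_t$ contains both $a$ and a variable of $Z_t$, so Lemma 2(i) gives $|\pi_t|>s_{t-1}$. With Equation (16), this shows that $\pi_t$ has scale $t$. The $k-2$ nodes $\pi_t$ are therefore distinct. The parse has only $k-1$ products and includes every ancestor of $\pi$, so $\pi$ has no other proper product ancestors. ∎

**Lemma 4.** *At least $\frac3{16}n\log n$ leaves lie below products of type $I$.*

*Proof.* Collect the terms of Equation (12) in which $\delta_y$ is received by a form of $\mathcal F(s_0)$. The other vectors in Equation (15) do not depend on $y$, so these terms sum to

$$H(a,y)=\sum_{f\in\mathcal F(s_0)}\gamma_{a,f}\,f(\delta_y),\tag{17}$$

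where $\gamma_{a,f}$ sums over the parses containing $f$ and the assignments of the other $k-1$ vectors to their other forms.

Equation (17) defines a matrix on all of $A\times A$, of rank at most $|\mathcal F(s_0)|\le2k\ell\sqrt n$. Its diagonal is zero, because every term of $H(a,a)$ evaluates two different forms of one parse at $\delta_a$.

Say that a product of type $I$ *separates* $a$ and $y$ if one of its forms contains $a$ and the other contains $y$. If $a\ne y$ and no such product separates them, then Lemma 3 shows that all terms outside Equation (17) vanish. In that case $H(a,y)=1$.

Let $W_I$ be the number of leaves below products of type $I$. For each such product, independently choose one of its two forms uniformly at random and delete that form's variables. A variable lying in $w$ of these products survives with probability $2^{-w}$. By convexity, some outcome leaves a set $U\subseteq A$ with

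$$|U|\ge|A|\,2^{-W_I/|A|}.$$

No two members of $U$ are separated. So on $U\times U$ the matrix $H$ is the all-ones matrix minus the identity, and its rank is at least $|U|-1$. It follows that $|U|\le3k\ell\sqrt n$.

Since $|I|=k-2\le r$, we have $k\le3r$. Then $(4k\ell)^2\le\rho\le\sqrt n$, and

$$W_I\ \ge\ |A|\log\frac{|A|}{3k\ell\sqrt n}\ \ge\ \frac{3n}4\log\frac{\sqrt n}{4k\ell}\ \ge\ \frac3{16}\,n\log n .\qquad∎$$

Distinct products of degree two have disjoint sets of leaves, and each has at most one type. Summing Lemma 4 over all $I$ gives $\ell n\ge\frac3{16}\binom r{k-2}n\log n$. This proves Theorem 3.

### 4.4. Choosing the number of scales

Take a homogeneous multilinear formula of size $\omega N$ for $e_k$, where $k\le N/2$, and let $2\le j\le k$.

In normal form, differentiating with respect to a variable does not increase the size, since at most one child of each product contains that variable. It also preserves homogeneity and multilinearity. Differentiating with respect to $k-j$ variables therefore gives a formula for $e_j$ on the remaining $N-k+j$ variables.

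Now set to zero the variables read more than $4\omega$ times. There are fewer than $N/4$ of them, so $n\ge N/4+j$ variables remain. For $\nu\ge6$ and any integer $r\ge1$, Theorem 3 with $\ell=4\omega$ gives

$$(3072\,jr^2\omega^2)^r\le\frac{\sqrt N}2\quad\Longrightarrow\quad\omega\ge\frac\nu{32}\binom r{j-2}.\tag{18}$$

First take $j=2$ and $r=1$. Whether or not the premise holds, we get $\omega\ge\nu/32$ for large $N$. Consequently $3072\,jr^2\omega^2\le\omega^6$ whenever $j,r\le\nu$ and $N$ is large. The premise then holds for $r=\lfloor\nu/(13\log\omega)\rfloor$ and every $j\le r+2$. We conclude that

$$\omega\ge\frac\nu{32}\binom ri\qquad\text{for }\ r=\Big\lfloor\frac\nu{13\log\omega}\Big\rfloor\ \text{ and all }\ 0\le i\le k-2 .\tag{19}$$

The cases $r=0$ and $i>r$ are immediate.

**Fixed $k$.** If $\omega>\nu^k$ there is nothing to prove. Otherwise $r=\Omega(\nu/\log\nu)$, and $i=k-2$ gives the lower bound in (a).

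**Small $k$.** The bound claimed in (b) is $O(\sqrt\nu)$, so we may assume $\log\omega\le\sqrt\nu$. Then $r\ge\lfloor\sqrt\nu/13\rfloor$. For $k=2$, the bound $\omega\ge\nu/32$ suffices.

For $k\ge3$, take $i=\min(k-2,\lfloor\sqrt\nu/26\rfloor)$. For large $N$ we have $i\ge k/52$ and $r/i\ge\max(2,\sqrt\nu/(26k))$. Equation (19) gives

$$\log\omega\ge i\log\frac ri=\Omega\Big(k\log\frac{2\sqrt\nu}k\Big).$$

**Large $k$.** If $\log\omega\le\sqrt\nu$, take $i=\lfloor\sqrt\nu/26\rfloor\le k-2$. Then $r\ge2i$, and Equation (19) gives $\log\omega\ge i$. So $\log\omega=\Omega(\sqrt\nu)$ in all cases. Together with Equation (3), this proves the lower bound in (c) and completes the proof of Theorem 1.

## 5. Conclusion

We showed that, for fixed $k\ge2$, normalizing a k-DPP exactly with only sums and products requires formulas larger than those from Newton's identities by a factor of order $(\log N)^{k-1}/(\log\log N)^{k-2}$. Splitting at the median attains this bound, and it also attains the optimal monotone depth, up to a constant factor, for all $2\le k\le N/2$. For $k$ between $\sqrt{\log N}$ and $2^{\sqrt{\log N}}$, our bounds on $\log\omega$ can differ by a factor of $O(\log k)$. Closing this gap remains open, as does extending the lower bound to formulas that may divide.
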